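# Largest number of fitness maxima in Fisher's geometric model with an anisotropic concave peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's geometric model $L$ mutations act additively on $n$ traits, and fitness decreases with the distance from an optimal phenotype. For Gaussian mutational vectors and a wild type at the optimum, Park, Hwang and Krug found that the fraction of genotypes that are local fitness maxima is of order $L^{-1-n/2}$ at fixed $n$, and exponentially small when $n$ is proportional to $L$. We ask how large this fraction can become when the spherical peak is replaced by any quasiconcave one, which may be adapted to the mutational vectors. For arbitrary vectors the fraction is $O(\sqrt{n/L})$, and for $n\le L$ this is the exact order of the largest possible frequency of reciprocal sign epistasis. For Gaussian vectors and fixed $n\ge2$, the largest fraction of maxima is of order $L^{-3/2}\ln L$ with high probability. For Gaussian vectors, a wild type at the optimum and $n=\alpha L$ with $0<\alpha\le1$, we construct concave peaks, spherical up to any fixed relative error, for which a positive fraction of all genotypes are maxima. No quadratic fitness function has this property. In the same setting, maxima stay exponentially rare for all concave peaks of relative anisotropy $\eta$ if and only if $\eta=O(1/L)$.

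## 1. Introduction

A fitness landscape assigns a reproductive value to every genotype. Its local maxima are the states at which adaptation by single mutations stops, and their number is a standard measure of ruggedness [1,2]. Many landscape models factor through a space of phenotypic traits. It is then natural to ask how much ruggedness a given number of traits can produce.

The best known model of this kind is Fisher's geometric model (FGM) [3,4]. It assumes that i) a phenotype is a point of $\mathbb R^n$, ii) each of $L$ mutations adds a random vector to it, and iii) fitness has a single peak in trait space. Hwang, Park and Krug computed the mean number of maxima [5]. Park, Hwang and Krug [6] then studied its distribution. With the wild type at the optimum they obtained the scale $2^LL^{-1-n/2}$ at fixed $n$, and an exponential growth rate $\Sigma^*<\ln2$ of the mean at small fixed $\alpha=n/L$. These results do not depend on the radial profile of the peak, but they assume that its isoclines are spheres.

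Less is known about the largest possible number of maxima. An unrestricted landscape can have $2^{L-1}$ of them [7]. The closest result to ours is Spink's proof of Holzman's conjecture [8]: a quadratic function on $\{0,1\}^L$ has at most $\binom{L}{\lfloor L/2\rfloor}$ strict local maxima. Thus, for spherical or ellipsoidal isoclines, the fraction of maxima is $O(L^{-1/2})$ whatever the number of traits. Peak numbers have also been studied under universal positive epistasis [9] and, for Gaussian random fields, in terms of reciprocal sign epistasis [10]. We know of no earlier bound in terms of $n$ for a general concave peak.

Here we keep ingredients i) and ii) and maximise over the shape of the peak. The maximisation is carried out after the mutational vectors have been drawn. Our upper bounds therefore hold for all shapes at once, while our examples depend on the realisation.

Section 2 defines the setting. Section 3 proves a bound for arbitrary vectors, which shows that a positive fraction of maxima requires $n$ to be at least of order $L$. Section 4 finds the exact order of the largest number of maxima for Gaussian vectors at fixed $n\ge2$. Section 5 contains the main construction, which gives a positive fraction for arbitrarily small $\alpha>0$, and determines how much anisotropy the results of [6] tolerate in the joint limit. Section 6 is a summary. The longer derivations are given in the appendices.

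## 2. Fisher's geometric model without isotropy

A genotype is a sequence $\tau\in\{0,1\}^L$. Its phenotype is
$$z(\tau)=Q+\sum_{i=1}^L\tau_i\xi_i=Q+\Xi\tau ,$$
where the nonzero vectors $\xi_i\in\mathbb R^n$ are the columns of $\Xi$. Changing site $i$ displaces the phenotype by $d_i(\tau)=(1-2\tau_i)\xi_i$. The fitness of $\tau$ is $f(z(\tau))$, and $\tau$ is a *maximum* if it is strictly fitter than its $L$ neighbours.

Some assumption on $f$ is needed, since for generic vectors all phenotypes are distinct. We assume that $f$ is *quasiconcave*, meaning that all sets $\{f\ge t\}$ are convex. Let $\mathcal N_{\max}$ be the largest number of maxima over all such $f$. It depends on $\Xi$ but not on $Q$.

We call $f=-G$ *$\eta$-isotropic* if $G$ is convex and
$$|z|^2\le G(z)\le(1+\eta)|z|^2\qquad\text{for all }z\in\mathbb R^n. \tag{1}$$
Each isocline then lies between two spheres whose radii have ratio $\sqrt{1+\eta}$. Let $\mathcal N_\eta$ be the largest number of maxima over these functions when $Q=0$. The quantity studied in [6] is $\mathcal N_0$.

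In sections 4 and 5 the $\xi_i$ are independent standard Gaussian vectors and $Q=0$. Averages over $\Xi$ are written $\langle\cdot\rangle$, and "with high probability" (whp) refers to $\Xi$ as $L\to\infty$. The symbols $\mathsf E$ and $\mathsf P$ refer to a uniformly chosen genotype. We write $|\cdot|$ for the Euclidean norm, $B(z,R)$ for a ball and $h_2$ for the binary entropy in bits. The positive constants $c,C$ may change from line to line.

The following reduction is familiar in utility theory [11].

**Lemma 1.** *For every quasiconcave $f$ there is a strictly convex $G$ that takes distinct values at distinct phenotypes and satisfies $G(z)<G(z')$ for any two phenotypes with $f(z)>f(z')$.*

*Proof.* The minimum of $f$ on a finite set is attained at an extreme point of its convex hull. Removing such points one at a time, and reversing the order, we list the distinct phenotypes as $z_1,z_2,\dots$ with $f(z_k)$ nonincreasing and $z_k\notin\mathcal K_{k-1}=\operatorname{conv}(z_1,\dots,z_{k-1})$. Put
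$$G(z)=|z|^2+\sum_{k\ge2}M_k\operatorname{dist}(z,\mathcal K_{k-1}).$$
The $k$th term vanishes at $z_1,\dots,z_{k-1}$ and is positive at $z_k$. Hence the $M_k>0$ can be chosen successively so that $G(z_1)<G(z_2)<\cdots$. ∎

In particular, $\mathcal N_{\max}$ is attained by a concave function with a unique optimum.

## 3. Bounds for arbitrary mutational vectors

A two-dimensional face of the cube shows *reciprocal sign epistasis* if two opposite corners are both strictly fitter than the other two. Let $\phi$ be the fraction of such faces.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $L\ge2$, $1\le n\le L$, all mutational vectors and all quasiconcave $f$,*
$$2^{-L}\mathcal N_{\max}\le C\sqrt{n/L},\qquad \phi\le C\sqrt{n/L}. \tag{2}$$
*For all such $n$ and $L$ there are vectors and a concave $f$ with $\phi\ge c\sqrt{n/L}$.*

*Proof of (2).* Replace $f$ by $-G$ from lemma 1, which preserves strict inequalities. Let $b(\tau)$ be the number of fitter neighbours of $\tau$. Every edge of the cube has exactly one fitter end, so $\mathsf Eb=L/2$.

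By convexity there is a vector $u$, depending on $\tau$, with $u\cdot d_i(\tau)>0$ for every beneficial step. Therefore
$$b(\tau)\le\frac{L+D(\tau)}2,\qquad D(\tau)=\max_{u\in\mathbb R^n}\sum_i(1-2\tau_i)\operatorname{sgn}(u\cdot\xi_i).$$
For a class of sets $A$ of VC dimension $n$, any $L$ points $\xi_i$ and independent uniform signs $s_i$, the expected supremum of $|\sum_is_i1_A(\xi_i)|$ is at most $C\sqrt{nL}$ [12, section 8.3]. Applied to open half-spaces through the origin, this gives $\mathsf ED\le C\sqrt{nL}$. Hence
$$\mathsf E|b-L/2|=2\,\mathsf E(b-L/2)_+\le C\sqrt{nL}. \tag{3}$$
A maximum has $b=0$, so the first bound follows.

Each face has one corner that is less fit than both adjacent corners, or two such corners if it shows reciprocal sign epistasis. Thus $\sum_\tau\binom{b(\tau)}2=(1+\phi)\binom L2 2^{L-2}$, or equivalently
$$\operatorname{Var}b=\frac L4+\frac{L(L-1)}4\,\phi . \tag{4}$$
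Since $\operatorname{Var}b\le\frac L2\,\mathsf E|b-L/2|$, the second bound also follows from (3). ∎

The link between $\operatorname{Var}b$ and $\phi$ is known [10,13]. The comparison of spins with signs of local slopes is in the spirit of the sensitivity bounds of Gotsman and Linial [14]. The example for $\phi$ is given in appendix A. For fixed $n$ the first bound in (2) also has the right order, since equal mutational vectors allow $\binom L{\lfloor L/2\rfloor}$ maxima. Gaussian vectors allow far fewer, as we show next.

## 4. Finite phenotypic dimension

**Theorem 2.** *For Gaussian vectors and fixed $n\ge2$ there are constants $c_n,C_n>0$ such that, whp,*
$$c_n\frac{2^L\ln L}{L^{3/2}}\le\mathcal N_{\max}\le C_n\frac{2^L\ln L}{L^{3/2}}.$$

Anisotropy can thus lower the exponent $1+n/2$ of [6] to its one-dimensional value $3/2$ and gain one logarithm, but no more. In this section and in appendix B, constants depend on $n$.

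### 4.1. Upper bound

Fix a grid of cubic cells of diameter one. We show that the maxima occupy few cells, and little volume within each cell. Both lemmas are proved in appendix B.

**Lemma 2.** *Let $G$ be strictly convex. Call $z$ thin if $\{G\le G(z)\}\cap B(z,5)$ has smaller volume than a unit ball. The thin points of any ball of radius $R\ge1$ meet at most $CR^{n-1}$ cells, where $C$ does not depend on $G$.*

**Lemma 3.** *Put $\bar z=\mathsf Ez$ and $\epsilon_L=C_0L^{-1}\ln L$, with $C_0$ sufficiently large. The following hold whp.*

*(a) For all but a fraction $L^{-2}$ of the genotypes $\tau$, every convex subset of $B(0,5)$ of volume at least $\epsilon_L$ contains some $d_i(\tau)$.*

*(b) For every $j\ge0$ and every convex set $\mathcal K$ of diameter at most one at distance at least $j\sqrt L$ from $\bar z$,*
$$\mathsf P(z\in\mathcal K)\le CL^{-n/2}\left(\operatorname{vol}\mathcal K+L^{-1}\right)e^{-cj^2}.$$

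Take any strictly convex $G$ and discard the exceptional genotypes of (a). If $z$ is the phenotype of a remaining maximum, the convex set $\{G\le G(z)\}$ contains no neighbouring phenotype. Its intersection with $B(z,5)$ therefore has volume less than $\epsilon_L$. In particular, $z$ is thin.

Apply this to the least fit of the remaining maxima in a cell. It follows that the convex hull of all remaining maxima in that cell has volume less than $\epsilon_L$. Grouping cells by their distance from $\bar z$, we bound the fraction of maxima by
$$L^{-2}+C\sum_{j\ge0}\big((j+2)\sqrt L\big)^{n-1}L^{-n/2}\,\epsilon_L\,e^{-cj^2}\le CL^{-3/2}\ln L .$$
The event in lemma 3 does not involve $G$, so by lemma 1 this bounds $\mathcal N_{\max}$.

### 4.2. Lower bound

Put $w=(\ln L)/(8L)$. Call a unit vector $u$ *empty* if $|u\cdot\xi_i|>w$ for all $i$. This has probability $(1-p)^L\ge L^{-1/8}$ for large $L$, where $p\le w\sqrt{2/\pi}$ is the Gaussian measure of the slab $|u\cdot\xi|\le w$.

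Consider $m=\lceil L^{1/4}\rceil$ directions in a fixed plane, spaced by the angle $\pi/m$. Any two of their slabs intersect in measure $p'\le Cw^2m=o(1/L)$. Both directions are thus empty with probability
$$(1-2p+p')^L\le(1+o(1))(1-p)^{2L}.$$
Since $m(1-p)^L\to\infty$, Chebyshev's inequality shows that an empty $u$ exists whp.

Also whp, $\sum_i|\xi_i|^2\le2nL$. Then at least three quarters of the genotypes have $|u\cdot(z-\bar z)|\le\sqrt{2nL}$. Some interval $[t-w/2,t+w/2]$ therefore contains $u\cdot z$ for a fraction at least $cw/\sqrt L$ of the genotypes. All their neighbours fall outside this interval, so they are maxima of $f=-(u\cdot z-t)^2$. This completes the proof of theorem 2. ∎

## 5. Joint limit $L,n\to\infty$

### 5.1. Properties of the mutational vectors

Let $\alpha=n/L\in(0,1]$ be fixed. All estimates are uniform for $\alpha$ bounded away from zero, so rounding plays no role. Write $H(\tau)=|z(\tau)|^2$. Appendix C proves the following two lemmas.

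**Lemma 4.** *Put $\kappa=e^{-5/\alpha}$, $\beta=c\alpha^2$ and $\gamma=\sqrt{\alpha\beta}/16$, where $c$ is a small absolute constant. Whp, for all $\lambda\in\mathbb R^L$ and $x\in\{0,\pm1\}^L$,*
$$|\Xi\lambda|\le3\sqrt L\,|\lambda|, \tag{5}$$
$$|\Xi\lambda|\ge\tfrac12\sqrt n\,|\lambda|\quad\text{if $\lambda$ has at most $\beta L$ nonzero entries}, \tag{6}$$
$$|\Xi x|^2\ge\kappa L\,\|x\|_1, \tag{7}$$
$$\gamma\sqrt L\,|\lambda|\le\|\lambda\|_1+|\Xi\lambda|. \tag{8}$$

**Lemma 5.** *Fix $M\ge36$ and define $r(\tau)\ge0$ by*
$$r(\tau)^2=\sum_i\big(|2\xi_i\cdot z(\tau)|-ML/4\big)_+^2 .$$
*Whp, all but a fraction $o(1)$ of the genotypes satisfy*
$$nL/3\le H(\tau)\le nL,\qquad r(\tau)^2\le5e^{-M^2/(288\alpha)}L^3. \tag{9}$$

We call the genotypes in (9) *typical*. The constructions below are deterministic once these lemmas hold and $L$ is large.

### 5.2. A positive fraction of maxima

**Theorem 3.** *There is an absolute constant $C$ such that, for Gaussian vectors and fixed $\alpha,\eta\in(0,1]$, whp*
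$$\mathcal N_{\max}\ge\mathcal N_\eta\ge2^L\exp\left[-C\left(\frac1\alpha+\ln\frac1\eta\right)^2\right].$$

This exceeds the bound for quadratic functions [8] by a factor of order $\sqrt L$. We will reward the genotypes that pass finitely many parity checks, by more than any single mutation can compensate. The difficulty is to realise this reward by a convex function of the phenotype. For $\alpha<1/2$ almost every phenotype lies in the convex hull of the others, so the values cannot be prescribed freely.

*Parameters.* Put $\varepsilon=\gamma\kappa\sqrt\eta/100$. Let $M\ge36$ be minimal with $5e^{-M^2/(288\alpha)}\le\varepsilon^2/4$, and set
$$K=ML,\qquad k=\lceil16M/\alpha\rceil,\qquad\nu=\lceil2M^2/\varepsilon^2\rceil .$$
Call $\tau$ *good* if $H(\tau)\ge nL/4$ and $r(\tau)\le\varepsilon L^{3/2}$. By (5), one mutation changes $|z|$ by at most $3\sqrt L$ and $r$ by at most $18L$. Hence typical genotypes and all their neighbours are good.

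*The rewarded set.* Divide the sites into $\nu$ blocks of size at most $\varepsilon^2L/M^2$. Let $\pi(\tau)\in\{0,1\}^\nu$ list the parities of $\tau$ on the blocks. The greedy (Gilbert–Varshamov) construction gives a code $\mathcal C\subset\{0,1\}^\nu$ with minimum distance at least $2k$ and density at least $(\nu+1)^{-2k}$. By averaging over translates of $\mathcal C$, we may assume that $S=\pi^{-1}(\mathcal C)$ contains at least this fraction of the typical genotypes.

*The target values.* Define
$$\hat H(\tau)=\max_{y\in\{0,1\}^L}\big[H(y)-K\|y-\tau\|_1\big],\qquad g(\tau)=\hat H(\tau)+2K\,1_{\{\tau\notin S\}}.$$
Then $g\ge H$, and one mutation changes $\hat H$ by at most $K$. No two members of $S$ are neighbours, so each is a strict local minimum of $g$.

The main step, carried out in appendix D, is to find supporting planes.

**Lemma 6.** *For every good $\tau$ there is an affine function $\ell_\tau$ on $\mathbb R^n$ such that*

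*(a) $\ell_\tau(z(\tau'))\le g(\tau')$ for all genotypes $\tau'$, with equality at $\tau'=\tau$;*

*(b) $\ell_\tau(z)\le(1+\eta)|z|^2$ for all $z\in\mathbb R^n$.*

*Proof of theorem 3.* The function
$$G(z)=\max\Big\{|z|^2,\ \max_{\tau\text{ good}}\ell_\tau(z)\Big\}$$
is convex, satisfies (1), and agrees with $g$ at all good genotypes. Every typical member of $S$ is therefore a maximum of $-G$, and $\mathcal N_\eta\ge2^{L-1}(\nu+1)^{-2k}$. With $\Lambda=1/\alpha+\ln(1/\eta)$ we have $\ln(1/\varepsilon)\le C\Lambda$ and $M\le C\sqrt{\alpha\Lambda}$. Thus $k\le C\Lambda$ and $\ln(\nu+1)\le C\Lambda$. ∎

### 5.3. Tolerance to anisotropy

We now let $\eta$ depend on $L$.

**Theorem 4.** *For Gaussian vectors and fixed $\alpha\in(0,1]$, the following hold whp.*

*(a) If $\eta L\to0$, then $\mathcal N_\eta\le e^{o(L)}\langle\mathcal N_0\rangle$.*

*(b) If $\eta L\le A$ for a constant $A$, then $\mathcal N_\eta\le2^Le^{-cL}$ with $c=c(\alpha,A)>0$.*

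*(c) If $\eta L\to\infty$, then $\mathcal N_\eta\ge2^Le^{-o(L)}$.*

The growth rate $\Sigma^*$ of [5,6] thus remains an upper bound under distortions much smaller than $1/L$. Distortions much larger than $1/L$ can raise the rate to $\ln2$. Parts (a) and (b) are proved in appendix E.

*Proof of (c).* Fix any $M\ge1600$, and now put $K=ML$, $T=4M/\alpha$ and $k=\lceil36T^2/\kappa\rceil$. For each typical $\tau$ choose $y$ minimising $H(y)+K\|y-\tau\|_1$. Every neighbour $y'$ of $y$ has $H(y')\ge H(y)-K$. Moreover $\|y-\tau\|_1\le H(\tau)/K\le n/M$, so (5) gives $|z(y)|\ge\sqrt{nL}/2$.

Each $y$ arises from at most $2^{Lh_2(1/M)}$ genotypes. We can therefore select greedily a set $S$ of such $y$, at mutual Hamming distances greater than $k$, with
$$|S|\ge2^{L-1}\,2^{-Lh_2(1/M)}(L+1)^{-k}.$$
For $y\in S$ and each site $i$ consider the affine function
$$\ell_{y,i}(z)=|z|^2+T^2|\xi_i|^2-|z-z(y)-Td_i(y)|^2 .$$
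It exceeds $|z|^2$ only in an open ball of radius $T|\xi_i|\le3T\sqrt L$ that has $z(y)$ on its boundary. By (7), this ball contains no phenotype of $S$. At $z(y)+d_i(y)$ the excess is $(2T-1)|\xi_i|^2$, which is larger than $K$ by (6).

Let $G$ be the maximum of $|z|^2$ and all the $\ell_{y,i}$. Then every member of $S$ is a maximum of $-G$. Inside the balls $|z|^2\ge nL/9$, and the excess is at most $9T^2L$. Hence (1) holds as soon as $\eta\ge81T^2/n$, which is true for large $L$. Since $M$ is arbitrary, (c) follows. ∎

### 5.4. Maximal ruggedness

**Theorem 5.** *For Gaussian vectors and fixed $\alpha\in(1/2,1]$, almost surely $2^{-L}\mathcal N_{\max}\to1/2$. For fixed $\alpha<1/2$ and arbitrary vectors, $\limsup2^{-L}\mathcal N_{\max}<1/2$.*

*Proof.* The hyperplanes $\xi_i^\perp$ divide $\mathbb R^n$ into at most $2\sum_{j<n}\binom{L-1}j$ chambers, with equality in general position [15].

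For $\alpha>1/2$ this number is at least $2^L(1-e^{-cL})$. Each chamber corresponds to a genotype with $u\cdot d_i(\tau)>0$ for all $i$, whose phenotype lies outside the convex hull of all the others. All but a fraction $O(Le^{-cL})$ of the genotypes of even weight have only such neighbours. They are maxima when $-f$ is the distance to the convex hull of the even phenotypes. Conversely, maxima are never adjacent, so $\mathcal N_{\max}\le2^{L-1}$.

For $\alpha<1/2$ choose $\theta\in(0,1/2)$ with $h_2(\alpha)+h_2(\theta)<1$, and use $b$ from section 3. A genotype with $b\ge(1-\theta)L$ lies within distance $\theta L$ of one that corresponds to a chamber. There are $o(2^L)$ such genotypes. If $\delta$ is the fraction of maxima, $\mathsf Eb=L/2$ gives $1/2\le(1-\delta)(1-\theta)+o(1)$. ∎

## 6. Summary and discussion

We have maximised the number of fitness maxima in FGM over all quasiconcave peaks. For Gaussian mutational vectors, a positive fraction of the genotypes can be maxima exactly when $n$ is at least of order $L$. The extreme fraction $1/2$ becomes attainable above $n=L/2$. With the wild type at the optimum and $n=\alpha L\le L$, maxima are guaranteed to be exponentially rare only when the isoclines are spherical to a relative precision of order $1/L$.

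The House-of-Cards model, in which a fraction $1/(L+1)$ of the genotypes are maxima on average [2], is a useful point of comparison. By theorem 2, no quasiconcave peak reaches this level for large $L$ when the number of Gaussian traits is fixed. By theorem 3, an almost spherical peak can exceed it by a factor of order $L$ in the joint limit.

Theorem 1 bears on the inference of phenotypes from fitness data, a problem raised at the end of [6]. Any exact representation of a landscape by additive traits and a quasiconcave fitness function needs $n\ge cL\phi^2$ traits. This bound uses only the signs of mutational effects, and its order is best possible.

Two questions remain open. For small $\alpha$ we have placed the largest fraction of maxima only between $e^{-C/\alpha^2}$ and $C\sqrt\alpha$. Also, our examples are adapted to the mutational vectors, and we have not determined how rugged the landscape can be when the peak is fixed before they are drawn.

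## Appendix A. Landscapes with $\phi\ge c\sqrt{n/L}$

For bounded $L$ a single face suffices, and $\xi_i=1$, $Q=0$, $f=-(z-1)^2$ provides one. Since traits may be left unused, we can therefore assume that $n/L$ is below a small absolute constant.

Take $n$ blocks of even size $l=2\lfloor L/(2n)\rfloor$, and consider first only their $L'=nl\ge L/2$ sites. Let $z_j$ be the sum of the spins $2\tau_i-1$ in block $j$. Choose a maximal set $W\subset\{\pm1\}^n$ with mutual Hamming distances at least $n/16$, and put
$$G(z)=\max_{w\in W}w\cdot z .$$
Every sign vector is within distance $n/16$ of $W$, so $G\ge\|z\|_1-\sqrt n\,|z|/2$. The second and fourth moments give $\mathsf E|z_j|\ge\sqrt{l/3}$. Together with $|G|\le\sqrt n\,|z|$ and $\mathsf E|z|^2=L'$, this yields
$$\mathsf EG\ge c\sqrt{nL'},\qquad\mathsf EG^2\le nL'.$$

The $z_j$ are even, so the numbers $w\cdot z$ are congruent modulo 4. A mutation changes each of them by $\pm2$, and hence changes $G$ by $\pm2$. In particular $\mathsf Eb=L'/2$, and (4) applies.

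If the maximiser $w$ is unique, a mutation is beneficial exactly when it lowers $w\cdot z$, so $b=(L'+G)/2$. If there are two maximisers $w,w'$, a beneficial mutation must lower both products, and so lies in a block with $w_j=w_j'$. These blocks contain at most $15L'/16$ sites, and $w_jz_j$ sums to $G$ over them. Thus $b\le(15L'/16+G)/2$.

Consequently $X=(L'+G)/2-b$ is either zero or at least $L'/32$, and $\mathsf EX=\mathsf EG/2$. It follows that
$$\operatorname{Var}b=\mathsf E(X-G/2)^2\ge\tfrac12\mathsf EX^2-\tfrac14\mathsf EG^2\ge cL'\sqrt{nL'}-\tfrac14nL'.$$
For small $n/L$, equation (4) gives $\phi\ge c\sqrt{n/L}$. Finally, give the remaining $L-L'$ sites vectors short enough to preserve all strict inequalities. This loses only a constant factor in $\phi$. ∎

## Appendix B. Estimates for finite $n$

*Proof of lemma 2.* For each $w\in\mathbb R^n$ choose a unit vector $u_w$ such that
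$$G(x)<G(w)\ \Longrightarrow\ u_w\cdot(x-w)>0. \tag{B.1}$$
Let $U(w)\le1/2$ be the fraction of $B(w,5)$ on which $G<G(w)$. Level sets of $G$ have volume zero. Hence, among the pairs $(w,x)$ at distance at most 5 in a ball $B_R$ of radius $R\ge5$, exactly half have $G(x)<G(w)$. This gives $\int_{B_R}U\ge\frac12\operatorname{vol}B_{R-5}$, and so
$$\int_{B_R}\left(\tfrac12-U\right)\le CR^{n-1}. \tag{B.2}$$

Call $w$ *flat* if $U(w)>\frac12-\frac12\,50^{-n}$. For flat $w$,
$$|x-w|\le4.9\ \text{ and }\ u_w\cdot(x-w)\ge0.1\ \Longrightarrow\ G(x)<G(w). \tag{B.3}$$
Otherwise (B.1) at $x$ would give $G\ge G(w)$ on half of $B(x,0.1)$. That ball lies in the half of $B(w,5)$ allowed by (B.1), so $w$ would not be flat.

We claim that if $z$ is thin, then some ball of radius $0.1$ in $B(z,2)$ has no flat point. Suppose not. Choose a flat $w_1$ within $0.1$ of $z$, and a flat $w_2$ within $0.1$ of $w_1+u_1$, where $u_a=u_{w_a}$. By (B.3), $G(w_2)<G(w_1)$.

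If $u_2\cdot(z-w_2)>0$, then (B.3) at $w_2$ applies to $x=w_2+3(z-w_2)+u_2$, giving $G(x)<G(w_2)<G(w_1)$. But
$$u_1\cdot(x-w_1)=u_1\cdot\big[3(z-w_1)-2(w_2-w_1)+u_2\big]\le0.3-1.8+1<0,$$
contrary to (B.1). Thus $u_2\cdot(z-w_2)\le0$, and so $G(z)\ge G(w_2)$. By (B.3), the set $\{G\le G(z)\}$ then contains $B(w_2+2u_2,1)\subset B(z,5)$. Hence $z$ is not thin, which proves the claim.

Each cell with a thin point therefore contributes at least $c$ to the integral of $\frac12-U$ over its 2-neighbourhood. These neighbourhoods have bounded overlap, so (B.2) with radius $R+5$ proves the lemma. ∎

*Proof of lemma 3(a).* For fixed $\tau$ the $d_i(\tau)$ are independent standard Gaussian vectors. By John's theorem, a convex subset of $B(0,5)$ of volume at least $\epsilon_L$ contains an ellipsoid of Gaussian measure at least $p=c\epsilon_L$. Ellipsoids form a class of finite VC dimension $V$. The probability that $L$ independent samples miss some member of measure at least $p$ is at most $2(2L+1)^V2^{-pL/2}$, provided $pL\ge8$ [16]. This is below $L^{-3}$ for large $C_0$. Markov's inequality, applied to the fraction of exceptional $\tau$, proves (a). ∎

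*Proof of lemma 3(b).* Split the sites into two halves and write $z-\bar z=Y_1+Y_2$ accordingly. Whp $\sum_i|\xi_i|^2\le2nL$, and then Hoeffding's inequality gives $\mathsf P(|Y_a|\ge j\sqrt L/2)\le Ce^{-cj^2}$.

The characteristic function of $Y_a$ is $\chi(t)=\prod_i\cos(t\cdot\xi_i/2)$, with $i$ running over the corresponding half. By the law of large numbers, the sum of $\xi_i\xi_i^{\mathsf T}$ over those $i$ with $|\xi_i|\le1$ has least eigenvalue at least $cL$, whp. Hence $|\chi(t)|\le e^{-cL|t|^2}$ for $|t|\le1$.

For $|t|\ge1$ we have $\langle\cos^2(t\cdot\xi_i/2)\rangle\le(1+e^{-1/2})/2$, so $\langle|\chi(t)|\rangle\le e^{-cL}$. By Markov's inequality, whp $\int_{|t|\le L}|\chi|\le CL^{-n/2}$. Esseen's inequality [17, lemma 7.17] now gives
$$\sup_x\mathsf P\big(Y_a\in B(x,1/L)\big)\le CL^{-n}\int_{|t|\le L}|\chi(t)|\,dt\le CL^{-3n/2}.$$

By Steiner's formula, every translate of $\mathcal K$ is covered by $CL^n(\operatorname{vol}\mathcal K+1/L)$ balls of radius $1/L$. If $z\in\mathcal K$, then one of the $Y_a$ has length at least $j\sqrt L/2$. Conditioning on it and applying the last estimate to the other half proves (b). ∎

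## Appendix C. Estimates in the joint limit

*Proof of lemma 4.* An $n\times m$ standard Gaussian matrix has largest singular value at most $\sqrt n+\sqrt m+t$. For $m\le n$ its smallest singular value is at least $\sqrt n-\sqrt m-t$. Each bound fails with probability at most $e^{-t^2/2}$ [18, theorem II.13]. Taking $m=L$ and $t=\sqrt L$ gives (5). For (6) take $m=\lfloor\beta L\rfloor\le n/16$ and $t=\sqrt n/4$. The union bound over supports is $(e/\beta)^{\beta L}e^{-n/32}\to0$.

For fixed $x\ne0$, the ratio $|\Xi x|^2/\|x\|_1$ has a $\chi^2_n$ distribution. It is below $\kappa L$ with probability at most $(e\kappa/\alpha)^{n/2}\le e^{-2L}$. There are at most $3^L$ choices of $x$, which proves (7).

Inequality (8) is a form of Kashin's theorem [19]. To prove it, we may assume $|\lambda|=1$ and $\|\lambda\|_1\le\gamma\sqrt L$. Removing the $\lfloor\beta L\rfloor$ entries of largest modulus leaves a vector of length at most $\|\lambda\|_1/\sqrt{\beta L}\le\sqrt\alpha/16$. By (5) and (6),
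$$|\Xi\lambda|\ge\left(\tfrac{15}{32}-\tfrac3{16}\right)\sqrt n\ge\gamma\sqrt L.\qquad∎$$

*Proof of lemma 5.* Fix $\tau$ with weight $m=(\frac12+o(1))L$. Then $H(\tau)/m$ has a $\chi_n^2$ distribution, so $H(\tau)=(\frac12+o(1))nL$ whp. Given $z=z(\tau)$, the numbers $\xi_i\cdot z/|z|$ are jointly distributed as
$$\tau_i|z|/m+\zeta_i-\tau_i\bar\zeta .$$
Here the $\zeta_i$ are independent standard normal variables, and $\bar\zeta$ is their mean over the mutated sites. Thus, whp, $|2\xi_i\cdot z|\le3L+2\sqrt\alpha L|\zeta_i|$ for all $i$. Since $M/4-3\ge M/6$,
$$r(\tau)^2\le4L^2\sum_i(|\zeta_i|-a)_+^2,\qquad a=\frac M{12\sqrt\alpha}.$$
Each summand has mean at most $e^{-a^2/2}$. By the law of large numbers, (9) holds whp for this $\tau$. Averaging over $\tau$ and applying Markov's inequality completes the proof. ∎

## Appendix D. Construction of the supporting planes

We first show that a linear function can be given prescribed slopes along a small set of mutations, while keeping small slopes along all others. Vectors of this kind are known in compressed sensing as dual certificates [20].

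**Lemma 7.** *Assume (8). Let $J$ be a set of at most $\gamma^2L/4$ sites, let $t\in\mathbb R^J$, and put $A=2|t|/(\gamma\sqrt L)$. There is $v\in\mathbb R^n$ with $|v|\le A$, $v\cdot\xi_i=t_i$ for $i\in J$, and $|v\cdot\xi_i|\le A$ for $i\notin J$.*

*Proof.* Since $\|\lambda_J\|_1\le\frac12\gamma\sqrt L\,|\lambda|$, inequality (8) gives
$$|t\cdot\lambda_J|\le|t||\lambda|\le A\big(\|\lambda_{J^c}\|_1+|\Xi\lambda|\big).$$
By the Hahn–Banach theorem there are $a$ and $v$ with $\|a\|_\infty\le A$, $|v|\le A$ and $t\cdot\lambda_J=a\cdot\lambda_{J^c}+v\cdot\Xi\lambda$ for all $\lambda$. Now let $\lambda$ run through the coordinate vectors. ∎

*Proof of lemma 6.* Fix a good $\tau$ and write $r=r(\tau)$. The parameters are those of section 5.2.

*Step 1: the exceptional sites.* Let $y=\tau+x_0$ attain the maximum defining $\hat H(\tau)$. Let $J_0$ be the support of $x_0$, and $j=|J_0|$. The definition of $r$ gives $2z(\tau)\cdot\Xi x_0\le Kj/4+r\sqrt j$, and (5) gives $|\Xi x_0|^2\le9Lj\le Kj/4$. Hence
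$$0\le\hat H(\tau)-H(\tau)\le r\sqrt j-Kj/2 .$$
It follows that
$$\sqrt j\le\frac{2\varepsilon\sqrt L}M,\qquad\hat H(\tau)-H(\tau)\le\frac{r^2}{2K}\le\varepsilon^2L^2. \tag{D.1}$$

If $\tau\notin S$ and some codeword lies at distance less than $k$ from $\pi(\tau)$, that codeword is unique. In this case let $I$ be one block on which it differs from $\pi(\tau)$. Otherwise let $I=\emptyset$. In either case:
$$\text{if }\tau\notin S\text{ and }\tau'\in S\text{ agree on }I,\text{ then }\|\tau'-\tau\|_1\ge k. \tag{D.2}$$
Put $J=J_0\cup I$. Then $|J|\le5\varepsilon^2L/M^2\le\gamma^2L/4$.

*Step 2: the slope.* For $i\in J$ put $t_i=-3K(1-2\tau_i)-2z(y)\cdot\xi_i$. Using $z(y)=z(\tau)+\Xi x_0$ and (5), we find
$$|t|\le\left(3K+\tfrac14K+18L\right)\sqrt{|J|}+r\le10\,\varepsilon L^{3/2}.$$
Lemma 7 provides a vector $v$ with $A\le\kappa\sqrt\eta\,L/5$. Define
$$u=2z(y)+v,\qquad\ell_\tau(z)=g(\tau)+u\cdot(z-z(\tau)).$$
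By construction $u\cdot d_i(\tau)=-3K$ for all $i\in J$.

*Step 3: proof of (a).* Let $\tau'=\tau+x$ be any genotype. Split $x=x_J+x'$ into its parts on and off $J$. Since $y$ and $\tau$ agree off $J$, the sequence $y+x'$ is a genotype. Its distance from $\tau'$ is at most $j+\|x_J\|_1$. Using it in the definition of $\hat H(\tau')$ gives
$$\hat H(\tau')\ge\hat H(\tau)+2z(y)\cdot\Xi x'+|\Xi x'|^2-K\|x_J\|_1 .$$
On the other hand,
$$u\cdot\Xi x=-3K\|x_J\|_1+2z(y)\cdot\Xi x'+v\cdot\Xi x',$$
and $v\cdot\Xi x'\le A\|x'\|_1\le\frac12|\Xi x'|^2$ by (7). Therefore
$$\hat H(\tau')-\hat H(\tau)-u\cdot\Xi x\ \ge\ 2K\|x_J\|_1+\tfrac12|\Xi x'|^2. \tag{D.3}$$

The right side is nonnegative. This proves (a) except when $\tau\notin S$ and $\tau'\in S$, where we need it to be at least $2K$. That is clear if $x_J\ne0$. If $x_J=0$, then $\|x'\|_1\ge k$ by (D.2), and (6) and (7) give, for large $L$,
$$|\Xi x'|^2\ge\min\{nk/4,\ \kappa\beta L^2\}\ge4K .$$

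*Step 4: proof of (b).* Put $w=u-2z(\tau)=2\Xi x_0+v$. By (5) and (D.1), $|w|\le\kappa\sqrt\eta\,L/4$. Writing $\Delta=z-z(\tau)$ and $E=g(\tau)-H(\tau)+\frac12|w|^2$, we have
$$\ell_\tau(z)-|z|^2=g(\tau)-H(\tau)+w\cdot\Delta-|\Delta|^2\le E-\tfrac12|\Delta|^2 .$$
For large $L$,
$$E\le2K+\varepsilon^2L^2+\frac{\kappa^2\eta L^2}{32}\le\frac{\kappa^2\eta L^2}{16}\le\frac{\eta H(\tau)}8,$$
because $\kappa^2\le\alpha/2$ and $H(\tau)\ge\alpha L^2/4$. If $\ell_\tau(z)>|z|^2$, then $|\Delta|^2\le2E\le H(\tau)/4$, so $|z|^2\ge H(\tau)/4$. Hence $\ell_\tau(z)-|z|^2\le E\le\eta|z|^2$. ∎

## Appendix E. Upper bounds for weak anisotropy

If $\tau$ is a maximum for some $\eta$-isotropic function, then by (1) its phenotype $z$ satisfies
$$|z+d_i|^2-|z|^2>-\eta|z|^2\qquad\text{for all }i. \tag{E.1}$$
This condition does not involve $G$, so it suffices to count the genotypes that satisfy it. Let $m$ be the weight of $\tau$.

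*Proof of theorem 4(b).* All but an exponentially small fraction of the genotypes have $L/4\le m\le3L/4$. For such a genotype, $nL/8\le|z|^2\le nL$ except with probability $e^{-cL}$. At least $L/4$ sites have $\tau_i=0$, and their vectors are independent of $z$ and of each other. Each of them violates (E.1) if
$$|\xi_i|^2\le2n\quad\text{and}\quad\xi_i\cdot\frac z{|z|}\le-\frac{(2+A)n}{2|z|}.$$
The last threshold is bounded, so this event has probability at least $c(\alpha,A)>0$ for large $L$. Thus (E.1) has exponentially small probability, and Markov's inequality applies. ∎

*Proof of theorem 4(a).* Let $m\ge m_0=144/\alpha$, and write $\xi_i=\tau_iz/m+\tilde\xi_i$. The family $(\tilde\xi_i)$ is independent of $z$. The left side of (E.1) has the form
$$F_i(z)=|\tilde\xi_i|^2+a_i\cdot z-c_i|z|^2,$$
where $a_i$ and $c_i\ge0$ do not depend on $z$. For $s\ge0$ it follows that
$$(1+s)\,F_i\!\left(\frac z{1+s}\right)\ge F_i(z)+s|\tilde\xi_i|^2 .$$

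On the event $\mathcal R$ that (5) and (6) hold, $|z|\le3\sqrt{Lm}\le3L$ and $|\tilde\xi_i|\ge\sqrt n/4$. Take $s=144\eta L/\alpha$. Then (E.1) implies $F_i(z/(1+s))>0$ for all $i$. In other words, $\tau$ becomes a maximum of the isotropic model when $z$ is divided by $1+s$ and the $\tilde\xi_i$ are kept fixed.

The density of $z/(1+s)$ is at most $(1+s)^n$ times that of $z$. Summing over genotypes, and counting those with $m<m_0$ separately, we obtain
$$\langle\mathcal N_\eta1_{\mathcal R}\rangle\le(L+1)^{m_0}+e^{144\eta L^2}\langle\mathcal N_0\rangle .$$
Since $\langle\mathcal N_0\rangle\ge1$ and $\mathcal R$ holds whp, Markov's inequality proves (a). ∎
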